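# Sharp Plausibility Horizons for Point-Initialized Diffusion under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler run from a fixed start needs a long enough horizon $T$ before its output resembles the data. Nguyen and Lauw bound this conditioning cost in $W_1$ under a Poincaré inequality; at the usual $\sqrt d$ scale, their bound requires $T\ge\log d-O(1)$. We determine how far the horizon can be lowered. Consider the exact Ornstein–Uhlenbeck sampler and data with bounded Poincaré constant, supported in a ball of radius $O(\sqrt d)$. The worst-case cost drops from order $\sqrt d$ to order $e^{-T}\sqrt d$ within a window of bounded length. The window lies at $\frac12\log d$ for arbitrary starts of norm at most $\sqrt d$, at $\frac14\log d$ for Gaussian starts, and at $\frac18\log d$ for Gaussian starts and centered data. For a noised data sample, $\frac12\log\log d+O(1)$ suffices; we do not prove this necessary. The main tool is a transport inequality for weak Gaussian measurements that needs neither log-concavity nor a log-Sobolev inequality. An example built from expander codes shows that it fails at a large constant signal-to-noise ratio.

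## 1 Introduction

Score-based diffusion models generate data by reversing a noising process [Song et al., 2021]. The forward process is stopped at a finite horizon $T$, so the reverse process retains some memory of its start. With the exact score, a start $\xi$ produces the posterior $q^\xi$ of the data given that the noised data equal $\xi$. Nguyen and Lauw [2026] bound the error of a sampler with a fixed start by three terms. Two come from approximating the reverse process. The third is the *conditioning cost*

$$W_{\rm init}(\xi):=W_1(q,q^\xi),$$

which remains even for a perfect sampler.

**The horizon gap.** Suppose the data and the start have norm of order $\sqrt d$, and the Poincaré constant is bounded. The initialization condition of Nguyen and Lauw then requires $T\ge\log d-O(1)$. Their estimate has order $e^{-T}\sqrt d+(e^{-T}d)^{3/2}$, whose first term dominates only from $T\approx2\log d$. This leaves two questions.

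1. **Horizon.** What is the shortest horizon at which a Poincaré inequality guarantees plausible outputs?
2. **Measurements.** Does the estimate extend to a linear measurement operator, such as a mask?

### 1.1 Contributions

- **Three sharp horizons** (Theorem 1). For data of radius $O(\sqrt d)$ and bounded Poincaré constant, we give matching lower and upper bounds for arbitrary starts of norm at most $\sqrt d$, for Gaussian starts, and for Gaussian starts with centered data. In the last case, the worst-case error falls from order $d^{1/2}$ to order $d^{3/8}$ as $T$ crosses a bounded window at $\frac18\log d$.
- **A transport inequality for weak measurements** (Theorem 2). For compactly supported data and signal-to-noise ratio below $c/(C_P\log 2d)$, the expected posterior displacement is at most a constant times the root signal energy, scaled by $\sqrt{C_P}$.
- **A counterexample for masks** (Theorem 3). At a large constant signal-to-noise ratio, observing $O(\sqrt d)$ coordinates can move a law with bounded Poincaré constant by order $\sqrt d$. The bound of Theorem 2 would give $O(d^{1/4})$.

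**Scope.** We study the conditioning cost. Our lower bounds also apply to sufficiently accurate exact-score samplers. We do not improve the score-error or discretization terms.

## 2 Related Work

**Initialization error.** Standard convergence bounds concern the output averaged over the start [Chen et al., 2023, Benton et al., 2024]. Strasman et al. [2026] prove forgetting by Harris theory, with dimension-dependent constants. Hurault et al. [2026] quantify initialization error for Gaussian data. The effect of a nonzero terminal signal on image brightness is known [Lin et al., 2024, Everaert et al., 2024]. Our Gaussian-start examples exploit this mismatch in the mean and in the variance.

**Transport inequalities.** Let $X\sim q$ have covariance $\Sigma$ and Poincaré constant $C_P$. Let $\pi_Y$ be its posterior given $Y=AX+Z$, with $Z$ standard Gaussian. The best general estimate we know follows from exponential concentration [Bobkov and Ledoux, 1997]:

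$$\mathbb E\,W_1(q,\pi_Y)\le3\sqrt{C_P}\,(\sigma+\sigma^2),\qquad\sigma^2:=\operatorname{tr}(A\Sigma A^\top).\tag{1}$$

For a noised data sample, this gives $e^{-T}\sqrt d+e^{-2T}d$. It becomes nontrivial at $\frac14\log d$ and reaches the optimal order at $\frac12\log d$. A log-Sobolev inequality removes the quadratic term [Otto and Villani, 2000]. Theorem 2 removes it for weak measurements under Poincaré alone, and Theorem 3 shows that it is needed in general.

**Techniques.** Klartag and Ordentlich [2024] bound the maximal correlation of a Gaussian channel by the Poincaré constant. For scalar $A$, their result is a sharper form of our Eq. (5) with $N=1$. Iterating functional inequalities on derivative tensors appears in Adamczak and Wolff [2015] and Fathi [2021]. Our polynomials with centered derivatives are Appell polynomials, also used in recent work on the KLS conjecture [Balasubramanian and Kasiviswanathan, 2026]. The posteriors form the stochastic localization of Eldan [2013], and Klartag and Lehec [2025] couple such tilts for log-concave laws. Lemma 3 uses the Gaussian case of the Harnack inequality of Wang [1997]. The mask example uses expander codes [Sipser and Spielman, 1996] and draws on the quotients by codes and lattices of Khot and Naor [2006].

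## 3 Setting and Preliminaries

**Gaussian measurements.** Let $X\sim q$ be compactly supported in $\mathbb R^d$, with mean $\mu$ and covariance $\Sigma$. Let $Z$ be an independent standard Gaussian vector. For $Y=AX+Z$, write $\pi$ for the law of $(X,Y)$, $P$ for the law and density of $Y$, and $\pi_y$ for the posterior of $X$. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|A\|$ for the operator norm, and $\|\cdot\|_p$ for $L^p$ norms. The standard Gaussian law and density are $\gamma_d$.

**Forward process.** Let $q_T$ be the law of $e^{-T}X+\sqrt{1-e^{-2T}}\,Z$, with $T\ge1$. Then

$$q^\xi=\pi_y\quad\text{for}\quad A=aI,\qquad a:=(e^{2T}-1)^{-1/2},\qquad y=\sqrt{1+a^2}\,\xi.$$

Here $e^{-T}\le a\le\min(2e^{-T},1/2)$. A start $\xi\sim q_T$ corresponds to $y\sim P$. A start $\xi\sim\gamma_d$ corresponds to $y\sim\nu:=\mathcal N(0,(1+a^2)I)$.

**Definition 1 (Data class).** Fix $\Lambda\ge5$. The class $\mathcal Q_d$ consists of the laws supported in $\{|x|\le\Lambda\sqrt d\}$ that satisfy
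$$\operatorname{Var}_qf\le C_P\,\mathbb E_q|\nabla f|^2\qquad\text{for all }f\in C^1$$
with $C_P\le\Lambda$. Its centered members form $\mathcal Q_d^0$.

Linear test functions give $\Sigma\preceq C_PI$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\Lambda$.

## 4 Plausibility Horizons

### 4.1 Statement

**Table 1:** Worst-case conditioning costs and their critical horizons.

| | Start | Cost $\mathcal W(d,T)$ | $T_c$ |
|---|---|---|---|
| (a) | Arbitrary | $\sup_{q\in\mathcal Q_d}\sup_{\lvert\xi\rvert\le\sqrt d}W_{\rm init}(\xi)$ | $\frac12\log d$ |
| (b) | Gaussian | $\sup_{q\in\mathcal Q_d}\mathbb E_{\xi\sim\gamma_d}W_{\rm init}(\xi)$ | $\frac14\log d$ |
| (c) | Gaussian, centered data | $\sup_{q\in\mathcal Q_d^0}\mathbb E_{\xi\sim\gamma_d}W_{\rm init}(\xi)$ | $\frac18\log d$ |

**Theorem 1 (Sharp horizons).** *Let $d\ge C$ and $T\ge1$. In each row of Table 1,*

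$$\boxed{\mathcal W(d,T)\asymp\begin{cases}\sqrt d,&T\le T_c-C,\\ e^{-T}\sqrt d,&T\ge T_c+C.\end{cases}}$$

*In each of rows (b) and (c), one law, depending only on $d$, has $\gamma_d\{W_{\rm init}\ge\sqrt d/10\}\ge1-e^{-\sqrt d}$ at every horizon $T\le T_c-C$.*

*For noised data samples,*
$$\sup_{q\in\mathcal Q_d}\mathbb E_{\xi\sim q_T}W_{\rm init}(\xi)\asymp e^{-T}\sqrt d\qquad\text{if }T\ge\tfrac12\log\log d+C.$$

Plausibility can therefore hold long before different starts become indistinguishable.

**Corollary 1 (Plausible and diverse).** *Let $d\to\infty$, with $q\in\mathcal Q_d^0$ and $\operatorname{tr}\Sigma\ge d/\Lambda$. Let $\xi,\xi'$ be independent Gaussian starts. If $T-\frac18\log d\to\infty$ and $\frac12\log d-T\to\infty$, then*
$$\mathbb E\,W_{\rm init}(\xi)=o(\sqrt d),\qquad\mathbb E\,\mathrm{TV}(q^\xi,q^{\xi'})\to1.$$
*If instead $T-\frac12\log d\to\infty$, then $\mathbb E\,\mathrm{TV}(q^\xi,q^{\xi'})\to0$.*

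### 4.2 Proof sketch

The full proof is in Section C.

**Step 1. Ramps.** A bounded Poincaré constant permits a component of mass $e^{-\sqrt d}$ at distance of order $\sqrt d$ from the bulk. An adversarial start raises its log-likelihood by order $ad$. A Gaussian start raises it by order $a^2d$ if the component corrects the mean, and by order $a^4d$ if it corrects the variance. Equating these gains with $\sqrt d$ gives the three horizons.

**Step 2. Changing the law of the start.** Theorem 2 below handles $y\sim P$. Lemma 3 transfers its bound to other laws of $y$, at a price proportional to their relative entropy with respect to $P$.

**Step 3. Removing the quadratic mismatch.** This price is too high for $\nu$. We reweight the joint law by the exponential of a quadratic function of $y$. The posteriors do not change, and above $T_c$ the new prior still has bounded Poincaré constant. The remaining relative entropy is $O(1+a^6d)$, which is small enough.

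## 5 Measurement Operators

### 5.1 Statement

**Theorem 2 (Weak measurements).** *Let $q$ be compactly supported in $\mathbb R^d$ with Poincaré constant $C_P$, and let $A\in\mathbb R^{n\times d}$ with $n\le d$. If*
$$128\,C_P\|A\|^2\lceil\log_2(2d)\rceil\le1,\tag{2}$$
*then*
$$\boxed{\mathbb E\,W_1(q,\pi_Y)\le8\sqrt{C_P\operatorname{tr}(A\Sigma A^\top)}.}\tag{3}$$

**Theorem 3 (A small mask can move the whole law).** *There are universal constants $C_0,c_0,\kappa>0$ with the following property. For every sufficiently large even $m$ and $d=2m^2$, there is a centered law on $[-1,1]^d$ with $C_P\le C_0$ such that, for $Ax=\kappa(x_1,\dots,x_{2m})$,*
$$\mathbb E\,W_1(q,\pi_Y)\ge c_0m,\qquad\operatorname{tr}(A\Sigma A^\top)=\kappa^2m.$$

Thus (1) is attained up to a constant. No version of (3), whatever its leading constant, holds throughout the range $C_P\|A\|^2\le C_0\kappa^2$.

### 5.2 Proof sketch

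**Step 1. Weak measurements (Section B).** Lemma 2 gives a Poincaré inequality for the posterior, restricted to the part of a function that has low degree in the noise $Z$. We then increase the signal along the probability flow. The derivative of the posterior log-density has low degree up to an exponentially small error, so the lemma bounds the speed of the posterior in $W_1$.

**Step 2. The mask (Section D).** The data consist of $m$ points of a torus, all in one random coset of a subtorus. Moving this coset is expensive, because all the points must move. An expander code forces every nonconstant function of the coset to oscillate rapidly, which keeps the Poincaré constant bounded. Observing one point nevertheless locates the coset of all of them.

## 6 Discussion

**The Poincaré assumption.** Nguyen and Lauw leave its relaxation open. Bounded covariance is not a substitute. Section A gives centered isotropic data on the sphere of radius $\sqrt d$ whose cost stays of order $\sqrt d$ until $\frac12\log d-C$, even for noised data samples.

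**The remaining gap.** We do not know whether the logarithm in (2) is necessary. If a large constant could replace it, noised data samples would need only a dimension-free horizon. The horizons in Table 1 do not depend on this question.

**Conclusion.** For data in $\mathcal Q_d$ and Gaussian starts, the leading coefficient in the horizon $\log d$ can be divided by exactly four, and by exactly eight when the data are centered.

## A Assumption Details

**Relation to the sampler.** For compactly supported data and any stopping time $t_{\min}>0$, the exact score is Lipschitz in space and has a time derivative of linear growth. Our examples therefore satisfy Assumptions 1–8 of Nguyen and Lauw for small step sizes. Their sampler converges to $q^\xi$ in $W_1$ when the step size, and then $t_{\min}$, tend to zero.

**Standard facts.** We use the following; see Bakry et al. [2014] for the functional inequalities.

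- **(F1)** For probability laws $Q,Q'$, we have $\mathbb E_Qf\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^f$.
- **(F2)** The mutual information satisfies $I(X;AX+Z)\le\frac12\log\det(I+A\Sigma A^\top)$.
- **(F3)** The $r$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-r^2/2}$.
- **(F4)** For $\rho=\mathcal N(0,S)$, the Gaussian Talagrand and log-Sobolev inequalities give $W_2^2(P,\rho)\le\|S\|^2\,\mathbb E_P|\nabla\log(P/\rho)|^2$.
- **(F5)** The standard Gaussian, the standard exponential, and the uniform law on $[-1,1]$ have Poincaré constants $1$, $4$, and $4/\pi^2$. Poincaré inequalities tensorize.

On a compact set, $W_1$ is a supremum over a countable family of smooth 1-Lipschitz functions vanishing at the origin. To bound an expected distance, it suffices by monotone convergence to treat a finite subfamily $\mathcal F$ containing $0$. A maximizer $\varphi_y\in\mathcal F$ can then be chosen measurably.

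The next lemma is standard; compare Cattiaux and Guillin [2022].

**Lemma 1 (Small tilts).** *Let $V$ be $L$-Lipschitz on a ball containing the support of $q$, with $C_PL^2\le1$. The law $q[V]\propto e^Vq$ has Poincaré constant at most $4C_P$, and*
$$W_1(q,q[V])\le4C_PL,\qquad\log\mathbb E_qe^{V-\mathbb E_qV}\le2C_PL^2.$$

*Proof.* By extension and mollification, assume $V$ is smooth. Given $f$, choose $b$ so that $g=(f-b)e^{V/2}$ has $q$-mean zero. Then
$$\|g\|_2\le\sqrt{C_P}\,\|e^{V/2}\nabla f\|_2+\tfrac12\|g\|_2,$$
which proves the first claim. Apply that claim to $sV$, $0\le s\le1$. For 1-Lipschitz $\varphi$,
$$\frac{d}{ds}\mathbb E_{q[sV]}\varphi=\operatorname{Cov}_{q[sV]}(\varphi,V)\le4C_PL,\qquad\frac{d^2}{ds^2}\log\mathbb E_qe^{sV}=\operatorname{Var}_{q[sV]}V\le4C_PL^2.$$
Integration gives the other claims. ∎

Lemma 1, (F1) and (F2) give $\mathbb EW_1(q,\pi_Y)\le2C_P\lambda+\sigma^2/(2\lambda)$ for $0<\lambda\le C_P^{-1/2}$. This implies (1).

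**Covariance cannot replace Poincaré.** Let $q$ be uniform on the $2d$ points $\pm\sqrt d\,e_i$. It is centered and $\Sigma=I$. For almost every $y$, the set $\{x:\langle x,y\rangle>0\}$ has prior mass $1/2$. Its posterior odds are at least
$$\frac1d\sum_ie^{a\sqrt d|y_i|}\ge\exp\Big(\frac a{\sqrt d}\sum_i|y_i|\Big).$$
Under either $P$ or $\nu$, we have $\sum_i|y_i|\ge d/4$ with probability at least $1/2$. On this event the odds are at least $3$ if $a\sqrt d\ge5$. Distinct atoms are at least $\sqrt{2d}$ apart, so $\mathbb EW_{\rm init}\ge\sqrt{2d}/8$.

## B Full Proof of Theorem 2

### B.1 Lemmas

Let $\Pi_K$ be the orthogonal projection in $L^2$ onto the variables that, given $X$, are polynomials in $Z$ of degree at most $K$. A function $F(x,y)$ is identified with the variable $F(X,Y)$. The gradient $\nabla_xF$ is taken at fixed $y$.

**Lemma 2 (Low-degree posterior Poincaré inequality).** *Suppose $0<\varepsilon\le1/8$ and $\|A\|\sqrt{C_PN}\le\varepsilon$. Let $F(x,y)$ be vector-valued, measurable, and $C^1$ in $x$, with $F$ and $\nabla_xF$ of polynomial growth. Suppose $F$ is orthogonal to all polynomials in $Y$ of degree less than $N$. Then, for $0\le K<N$,*
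$$\|\Pi_KF\|_2\le2\sqrt{C_P}\,\|\nabla_xF\|_2+(4\varepsilon)^{N-K}\|F\|_2.\tag{4}$$
*Consequently, let $v(Y)=\mathbb E[u(X)\mid Y]$ with $u(X)$ bounded, and let $v_N$ be its projection onto polynomials in $Y$ of degree less than $N$. Then*
$$\|v-v_N\|_2\le(4\varepsilon)^N\|u(X)\|_2.\tag{5}$$

*Proof.* Rescale $X$ and $A$ so that $C_P=1$. With the Hermite tensors $H_k=(-1)^k\nabla^k\gamma_n/\gamma_n$, define
$$F_k(x)=\mathbb E[F(x,Ax+Z)\otimes H_k(Z)].$$
Define $G_k$ in the same way from $\nabla_xF$. Put $\alpha_k=\|F_k(X)\|_2/\sqrt{k!}$ and $\beta_k=\|G_k(X)\|_2/\sqrt{k!}$. Parseval's identity gives
$$\sum_k\alpha_k^2=\|F\|_2^2,\qquad\sum_{k\le K}\alpha_k^2=\|\Pi_KF\|_2^2,\qquad\sum_k\beta_k^2=\|\nabla_xF\|_2^2.$$

**(i) Fluctuations.** Differentiating
$$F_k(x)=\int F(x,y)\otimes(-1)^k\nabla^k\gamma_n(y-Ax)\,dy$$
gives $\nabla F_k=G_k+F_{k+1}A$, with $A$ acting on the last index. The Poincaré inequality, applied to each entry, yields
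$$\frac{\|F_k-\mathbb EF_k\|_2}{\sqrt{k!}}\le\beta_k+\varepsilon\alpha_{k+1},\qquad k<N.$$

**(ii) Means.** Fix $k<N$ and set $M=\mathbb EF_k$, which is symmetric in its Hermite indices. There is a polynomial map $p$ of degree at most $k$ with
$$\nabla^kp=M,\qquad\mathbb E\nabla^jp(Y)=0\quad(j<k).$$
To construct it, choose its homogeneous parts in decreasing order of degree.

By Gaussian integration by parts, the Hermite coefficients of $p$ are $p_j(x)=\mathbb E\nabla^jp(Ax+Z)$. They satisfy $p_k=M$ and $\nabla p_j=p_{j+1}A$, and they are centered for $j<k$. Repeated use of Poincaré gives $\|p_j\|_2\le\|A\|^{k-j}|M|$. Orthogonality gives
$$0=\mathbb E\langle F,p(Y)\rangle=\frac{|M|^2}{k!}+\sum_{j<k}\frac{\mathbb E\langle F_j,p_j\rangle}{j!}.$$
By Cauchy–Schwarz and $k!/j!\le N^{k-j}$, we obtain $|M|/\sqrt{k!}\le\sum_{j<k}\varepsilon^{k-j}\alpha_j$.

**(iii) Summation.** The two estimates show that
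$$\alpha_k\le\beta_k+\varepsilon\alpha_{k+1}+\sum_{j<k}\varepsilon^{k-j}\alpha_j,\qquad k<N.$$
Set $w_k=(4\varepsilon)^{(k-K)_+}$. These weights are nonincreasing, are at most one, and satisfy $\varepsilon w_k\le w_{k+1}/4$. Let $\mathcal A^2=\sum_{k<N}w_k^2\alpha_k^2$. Multiplying by $w_k$ and taking $\ell^2$ norms gives
$$\mathcal A\le\|\nabla_xF\|_2+\tfrac14(\mathcal A+w_N\alpha_N)+\frac{\varepsilon}{1-\varepsilon}\mathcal A.$$
Since $\frac14+\frac17<\frac12$, $\alpha_N\le\|F\|_2$ and $\|\Pi_KF\|_2\le\mathcal A$, this proves (4).

For (5), take $F=v(y)-v_N(y)$ and $K=0$. Then $\nabla_xF=0$, and
$$\|F\|_2^2=\mathbb E\langle F,u(X)\rangle\le\|\Pi_0F\|_2\|u(X)\|_2\le(4\varepsilon)^N\|F\|_2\|u(X)\|_2.\qquad∎$$

### B.2 Proof of Theorem 2

Translate and rescale so that $\mu=0$ and $C_P=1$, and assume $A\ne0$. Put $K=\lceil\log_2(2d)\rceil$ and $\sigma=\|AX\|_2$. Condition (2) reads $\|A\|\sqrt{2K}\le1/8$.

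**(i) The flow.** For $s\in[0,1]$, let $P_s$ and $\pi_{s,y}$ refer to the observation $sAX+Z$. Set $b_s(y)=\int Ax\,\pi_{s,y}(dx)$. This field is smooth, bounded, and uniformly Lipschitz in $y$, because $q$ has compact support. Differentiating the Gaussian kernel gives $\partial_sP_s=-\operatorname{div}(b_sP_s)$. Hence the solution of $\dot y_s=b_s(y_s)$ with $y_0\sim\gamma_n$ satisfies $y_s\sim P_s$.

The density of $\pi_{s,y_s}$ with respect to $q$ is proportional to $e^{-|y_s-sAx|^2/2}$. Therefore
$$\frac d{ds}\int\varphi\,d\pi_{s,y_s}=\operatorname{Cov}_{x\sim\pi_{s,y_s}}\big(\varphi(x),\langle Ax-b_s(y_s),\,y_s-sAx\rangle\big).$$
Since $\pi_{0,y}=q$, it suffices to bound the expected maximum of this covariance over $\varphi\in\mathcal F$ by $8\sigma$, for each $s$.

Fix $s$, write $Y=sAX+Z$ and $v=b_s$, and let $\varphi_y$ attain the maximum. Define
$$F(x,y)=\varphi_y(x)-\int\varphi_y\,d\pi_{s,y}.$$
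We must show that
$$\mathbb E[F\,\langle AX-v(Y),Z\rangle]\le8\sigma.\tag{6}$$

**(ii) The test function.** We have $\mathbb E[F\mid Y]=0$, $|\nabla_xF|\le1$, and $\|F\|_2\le\|X\|_2\le\sqrt d$. Eq. (4), with $N=2K$ and $\varepsilon=1/8$, gives
$$\|\Pi_KF\|_2\le2+2^{-K}\sqrt d\le3.$$
Poincaré applied to $|x|^2$ gives $\mathbb E|X|^4\le d^2+4d\le5d^2$. Also $\mathbb E|Z|^4\le3d^2$ and $\|F\|_4\le2\|X\|_4$. Thus $\|F\|_4\|Z\|_4\le4d$.

**(iii) The velocity.** Apply (5) to $u(x)=Ax$, first with $N=1$ and then with $N=K$. Since $\mathbb Ev=0$,
$$\|v_K\|_2\le\|v\|_2\le4\|A\|\sigma,\qquad\|v-v_K\|_2\le2^{-K}\sigma\le\frac\sigma{2d}.$$
Define
$$\Xi=\langle AX,Z\rangle-\big[\langle v_K(Y),Z\rangle-\operatorname{div}v_K(Y)\big].$$
Given $X$, this is a polynomial in $Z$ of degree at most $K$. For a polynomial field $w$ of degree less than $K$, Gaussian integration by parts and the Hermite expansion give
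$$\mathbb E\big(\langle w(Z),Z\rangle-\operatorname{div}w(Z)\big)^2\le\mathbb E|w(Z)|^2+\mathbb E|\nabla w(Z)|^2\le K\,\mathbb E|w(Z)|^2.$$
Applying this conditionally on $X$ shows that $\|\Xi\|_2\le\sigma+4\sqrt K\|A\|\sigma\le2\sigma$.

**(iv) Assembly.** Since $\mathbb E[F\mid Y]=0$, the divergence term contributes nothing when paired with $F$. The left side of (6) equals
$$\mathbb E[(\Pi_KF)\,\Xi]+\mathbb E[F\,\langle v_K(Y)-v(Y),Z\rangle]\le6\sigma+4d\cdot\frac\sigma{2d}=8\sigma.\qquad∎$$

## C Full Proof of Theorem 1

### C.1 Lemmas

**Lemma 3 (Changing the law of the start).** *Let $q\in\mathcal Q_d$, and let $A$ be a $d\times d$ matrix with $\|A\|\le a$ and $a^2\log(2d)\le c$. For every law $Q$ on $\mathbb R^d$,*
$$\mathbb E_{y\sim Q}W_1(q,\pi_y)\lesssim a\sqrt d+(1+ad^{1/4})\big(1+\mathrm{KL}(Q\|P)\big).$$

*Proof.* Set $f(x,y)=(\varphi_y(x)-\mathbb E_q\varphi_y)_+$ for a measurable choice $\varphi_y\in\mathcal F$. It suffices to bound the mean of $f$ under $\tilde\pi=Q(dy)\pi_y(dx)$. Note that $\mathrm{KL}(\tilde\pi\|\pi)=\mathrm{KL}(Q\|P)$. We prove a tail bound for $f$ under $\pi$.

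**(i) Smoothing.** With independent standard Gaussians $Z_1,Z_2$, write
$$Y'=\sqrt2AX+Z_1,\qquad Y=(Y'+Z_2)/\sqrt2.$$
Put $\lambda=\Lambda^{-1/2}$ and
$$g(x,w)=\lambda^{-1}\log\mathbb E\exp\big(\lambda f(x,(w+Z_2)/\sqrt2)\big).$$
This function is nonnegative and 1-Lipschitz in $x$. Lemma 1 gives $\mathbb E_qe^{\lambda f(\cdot,y)}\le1+e^2$ for every $y$. By Jensen, $\mathbb E_qg(\cdot,w)\le3/\lambda$ for every $w$. Theorem 2 for the observation $Y'$ now yields
$$\mathbb Eg(X,Y')\le M:=C(1+a\sqrt d).$$
A Gaussian change of mean and Cauchy–Schwarz give, for all $x,x_0,w,w_0$,
$$\log\mathbb E\exp\Big(\frac\lambda2f\Big(x,\frac{w+Z_2}{\sqrt2}\Big)\Big)\le\frac\lambda2\big(g(x_0,w_0)+|x-x_0|\big)+\frac{|w-w_0|^2}2.\tag{7}$$

**(ii) Concentration.** Let $\mathcal G$ be the set of $x_0$ for which
$$\mathbb P\big(g(x_0,\sqrt2Ax_0+Z_1)\le4M\big)\ge1/2.$$
Markov's inequality gives $q(\mathcal G)\ge1/2$. Lemma 1, applied to $\pm\lambda\operatorname{dist}(\cdot,\mathcal G)$, gives $\mathbb P(\operatorname{dist}(X,\mathcal G)\ge u)\le Ce^{-cu}$.

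Condition on a value of $X$ within distance $u$ of some $x_0\in\mathcal G$. By (F3), except with probability $e^{-u/2}$, there is $z_0$ with $|Z_1-z_0|\le\sqrt u$ and $g(x_0,w_0)\le4M$, where $w_0=\sqrt2Ax_0+z_0$. In that case $|Y'-w_0|^2\le4a^2u^2+2u$. Eq. (7) and Markov's inequality in $Z_2$ give
$$\pi\{f>C(M+u+a^2u^2)\}\le Ce^{-cu}.$$

**(iii) Change of measure.** Let $b=1+ad^{1/4}$. If $u\le d^{1/4}/a$, then $u+a^2u^2\le bu$. Otherwise $bu\ge\sqrt d$, while $f\le2\Lambda\sqrt d$ almost surely. Enlarging $C$, we get
$$\pi\{f>C(M+bu)\}\le Ce^{-cu}\qquad\text{for all }u\ge0.$$
Thus $\mathbb E_\pi e^{c(f-CM)/b}\le C$ for a smaller $c$, and (F1) completes the proof. ∎

**Lemma 4 (Gaussian approximation).** *Let $q\in\mathcal Q_d$ and $A=aI$ with $a\le c$. Put $S=I+a^2\Sigma$ and $\rho=\mathcal N(a\mu,S)$. Then*
$$\mathbb E_\nu\log(\rho/P)\le C(a^6d+a^4|\mu|^2).$$

*Proof.* Translate $X$ by $-\mu$ and the observation by $-a\mu$. Then $X$ and $\rho$ are centered, and $\nu$ has mean $-a\mu$.

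**(i) A coupling.** The projection of $\mathbb E[X\mid Y]$ onto affine functions is $a\Sigma S^{-1}Y$. Eq. (5) with $N=2$ gives
$$\mathbb E[X\mid Y]=a\Sigma S^{-1}Y+r(Y),\qquad\|r(Y)\|_2\lesssim a^2\sqrt d.$$
Since $\nabla\log P(y)=-y+a\mathbb E[X\mid Y=y]$, we have $\nabla\log(P/\rho)=ar$. By (F4), there is $\Gamma\sim\rho$, conditionally independent of $X$ given $Y$, with $\|\Gamma-Y\|_2\lesssim a^3\sqrt d$.

**(ii) A variational bound.** Let $B=\sqrt{1+a^2}\,S^{-1/2}$ and $\tilde Y=B\Gamma-a\mu$, so $\tilde Y\sim\nu$. We have
$$(P/\gamma_d)(y)=\mathbb E_q\,e^{a\langle y,X\rangle-a^2|X|^2/2}.$$
Apply (F1) to the conditional law of $X$ given $\tilde Y$, and average. Data processing and (F2) bound $I(X;\tilde Y)$ by $\frac12\log\det S$, so
$$\mathbb E_\nu\log(P/\gamma_d)\ge a\mathbb E\langle B\Gamma,X\rangle-\tfrac{a^2}2\operatorname{tr}\Sigma-\tfrac12\log\det S.$$
Direct calculation gives
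$$\mathbb E_\nu\log(\rho/\gamma_d)=\tfrac{a^2}2\operatorname{tr}(\Sigma B^2)+\tfrac{a^4}2\mu^\top\Sigma S^{-1}\mu-\tfrac12\log\det S.$$
Subtract, using $\mathbb E\langle BY,X\rangle=a\operatorname{tr}(B\Sigma)$:
$$\mathbb E_\nu\log\frac\rho P\le\tfrac{a^2}2\operatorname{tr}\big(\Sigma(B-I)^2\big)+Ca^4|\mu|^2-a\,\mathbb E\big\langle B(\Gamma-Y),\,a\Sigma S^{-1}Y+r(Y)\big\rangle.$$

**(iii) The errors.** The trace term is $O(a^6d)$ because $\|B-I\|\lesssim a^2$. The term containing $r$ is $O(a^6d)$ by Cauchy–Schwarz. Finally, $J=B\Sigma S^{-1}$ is symmetric and bounded, and $\Gamma$ and $Y$ have the same second moments. Therefore
$$-a^2\mathbb E\langle\Gamma-Y,JY\rangle=\tfrac{a^2}2\mathbb E\langle\Gamma-Y,J(\Gamma-Y)\rangle=O(a^8d).\qquad∎$$

### C.2 Upper bounds

The bound $W_{\rm init}\le2\Lambda\sqrt d$ always holds. For $\xi\sim q_T$ and $T\ge\frac12\log\log d+C$, Theorem 2 gives $\mathbb EW_{\rm init}\le8\Lambda a\sqrt d$.

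**Arbitrary starts.** The posterior $\pi_y$ is the tilt of $q$ by $a\langle y,x\rangle-a^2|x|^2/2$. Lemma 1 gives
$$W_1(q,\pi_y)\lesssim a(|y|+\sqrt d)\qquad\text{whenever }a(|y|+\sqrt d)\le c.\tag{8}$$
This proves the upper bound in row (a).

**Gaussian starts.** In both rows (b) and (c), the condition $T\ge T_c+C$ ensures that
$$a^4\sqrt d+a^2|\mu|\le c,\tag{9}$$
with $c$ as small as we wish. Take $S$ and $\rho$ from Lemma 4, and define
$$U(y)=\log\frac{\nu(y)}{\rho(y)}=\tfrac12y^\top Dy-\langle b,y\rangle+\text{const},$$
where $D=S^{-1}-(1+a^2)^{-1}I$ and $b=aS^{-1}\mu$. Then $\|D\|\lesssim a^2$. Put $J=I-D$ and $V(x)=\log\mathbb Ee^{U(ax+Z)}$. Completing the square shows that $V$ is quadratic, with
$$\nabla V(x)=a^2(J^{-1}-I)x-aJ^{-1}b.$$
On the supporting ball, $|\nabla V|\lesssim a^4\sqrt d+a^2|\mu|$. By (9) and Lemma 1, the law $q'=q[V]$ has Poincaré constant at most $4\Lambda$, and $W_1(q,q')\lesssim1$.

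Because $V$ is quadratic,
$$\mathbb E_qV=\mathbb E_{\mathcal N(\mu,\Sigma)}V\le\log\mathbb E_{\mathcal N(\mu,\Sigma)}e^V=\log\int e^U\,d\rho=0.$$
Lemma 1 therefore gives $\mathcal Z:=\mathbb E_qe^V\le e^2$.

Consider the joint law $\pi'=\mathcal Z^{-1}e^{U(y)}\pi$. Its posteriors are still $\pi_y$, and its first marginal is $q'$. Under $\pi'$,
$$J^{1/2}Y+J^{-1/2}b=aJ^{-1/2}X+Z',$$
with $Z'$ standard Gaussian and independent of $X$. By Lemma 4, its second marginal $P'=\mathcal Z^{-1}e^UP$ satisfies
$$\mathrm{KL}(\nu\|P')=\mathbb E_\nu\log(\rho/P)+\log\mathcal Z\lesssim1+a^6d.$$
An invertible affine change of the observation preserves posteriors and relative entropy. Apply Lemma 3 to $\pi'$, with $4\Lambda$ and $2a$ in place of $\Lambda$ and $a$. Adding $W_1(q,q')$ gives
$$\mathbb E_\nu W_1(q,\pi_y)\lesssim a\sqrt d+(1+ad^{1/4})(1+a^6d)\lesssim1+a\sqrt d.$$
The last step uses $a^6d\le\min(a\sqrt d,d^{1/4})$, which follows from (9).

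This proves the claim unless $a\sqrt d$ is below a small constant. In that case, Gaussian concentration shows that the condition in (8) fails with probability at most $e^{-c/a^2}\lesssim a$. Eq. (8) and the diameter bound again give $O(a\sqrt d)$.

### C.3 Lower bounds

**Order $e^{-T}\sqrt d$.** Let $q$ be uniform on $[-1,1]^d$, which belongs to $\mathcal Q_d^0$. The $i$th posterior coordinate has density proportional to $e^{ay_ix-a^2x^2/2}$ on $[-1,1]$. Its mean is odd and increasing in $ay_i$. The derivative is a variance, and is at least $c$ when $|ay_i|\le1$. Since $W_1$ dominates the distance between means,
$$W_1(q,\pi_y)\ge ca\,d^{-1/2}\,\#\{i:|y_i|\ge1\}.$$
The expected count is at least $cd$ under $P$ and under $\nu$. The count equals $d$ for the start $\xi=\mathbf1:=(1,\dots,1)$. This proves all four lower bounds of order $e^{-T}\sqrt d$.

**The ramps.** Let $\tau$ be standard exponential and $R=\min(\tau/\sqrt d,1)$. Then $\mathbb P(R=1)=e^{-\sqrt d}$ and $\mathbb ER\le d^{-1/2}$. Let $G\sim\gamma_d$ be independent of $\tau$, and let $\bar G$ be its projection onto the ball of radius $2\sqrt d$. Define
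$$X^{(a)}=(R-\mathbb ER)\mathbf1,\qquad X^{(b)}=\bar G-(1-R)\mathbf1,\qquad X^{(c)}=\tfrac12(1+R)\bar G.$$
Each has norm at most $3\sqrt d$ and is 1-Lipschitz in $G$ and in $\tau$ separately. By (F5), each has Poincaré constant at most $5$. The first and third are centered.

**Row (a).** Take $\xi=\mathbf1$. Up to a constant, the log-likelihood of $R=r$ is
$$d\big[a\sqrt{1+a^2}\,(r-\mathbb ER)-\tfrac12a^2(r-\mathbb ER)^2\big].$$
Its slope on $[0,1]$ is at least $ad/2$. Comparison with the atom at $R=1$ bounds the posterior probability of $R\le1/2$ by $e^{\sqrt d-ad/4}$. If $a\sqrt d\ge8$, the posterior mean of $R$ is therefore at least $\frac12(1-e^{-\sqrt d})$. For large $d$, comparing means gives $W_{\rm init}(\mathbf1)\ge\sqrt d/10$.

**Rows (b) and (c).** Put $\mathbf e=\mathbf1/\sqrt d$. We use the following test functions, observation sets, and exponents.

| Row | $\varphi(x)$ | $\mathcal B$ | $\Delta$ |
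|---|---|---|---|
| (b) | $(\langle x,\mathbf e\rangle+\sqrt d)_+$ | $\{\langle y,\mathbf e\rangle\ge-a\sqrt d/4\}$ | $a^2d$ |
| (c) | $(\lvert x\rvert-\sqrt d/2)_+$ | $\{\lvert y\rvert^2\ge(1+\frac34a^2)d\}$ | $a^4d$ |

In both rows, $\varphi$ is nonnegative and 1-Lipschitz, and $\mathbb E_q\varphi\le2$. Let $\mathcal E=\{\varphi(X)\le\sqrt d/5\}$ and
$$\Omega=\big\{\,\big||G|-\sqrt d\big|\le\sqrt d/20,\ \ |\langle G,\mathbf e\rangle|\le\sqrt d/20\,\big\}.$$
For large $d$, we have $\mathbb P(\Omega^c)\le e^{-cd}$. On $\Omega$, we have $\bar G=G$, and $\mathcal E$ implies $R\le1/2$.

If $\bar G$ is replaced by $G$, the conditional laws of $Y$ given $R=r$ in the two rows are
$$\mathcal N\big(-a(1-r)\mathbf1,(1+a^2)I\big)\qquad\text{and}\qquad\mathcal N\big(0,(1+a^2(1+r)^2/4)I\big).$$
Both equal $\nu$ at $r=1$. For $r\le1/2$, the first has mean at most $-a\sqrt d/2$ along $\mathbf e$. The second has coordinate variance at most $1+\frac9{16}a^2$. Gaussian and chi-squared tail bounds give
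$$\nu(\mathcal B^c)\le e^{-c\Delta},\qquad\mathbb P(\mathcal E,\,Y\in\mathcal B)\le e^{-c\Delta}+e^{-cd}.$$

Let $P_*$ be the law of $Y$ given $R=1$. Then $\mathrm{TV}(P_*,\nu)\le e^{-cd}$ and $P_*\le e^{\sqrt d}P$. Hence
$$\mathbb E_\nu\pi_y(\mathcal E)\le\nu(\mathcal B^c)+e^{-cd}+e^{\sqrt d}\,\mathbb P(\mathcal E,\,Y\in\mathcal B)\le4e^{\sqrt d-c\Delta}.$$
If $T\le T_c-C$ with $C$ large, then $\Delta/\sqrt d$ is large and the right side is at most $\frac14e^{-\sqrt d}$. By Markov's inequality, $\pi_y(\mathcal E)\le1/4$ outside a set of $\nu$-measure at most $e^{-\sqrt d}$. For every such $y$ and large $d$,
$$W_1(q,\pi_y)\ge\tfrac34\cdot\tfrac15\sqrt d-2\ge\sqrt d/10.$$
This completes the proof of Theorem 1. ∎

### C.4 Proof of Corollary 1

In the first regime, $a^4\sqrt d\to0$ and $a^2d\to\infty$. Theorem 1 gives the $W_1$ claim.

Let $y,y'\sim\nu$ be independent. Put $\theta=a\operatorname{tr}\Sigma/4$ and $\mathcal T_y=\{x:\langle y,x\rangle>\theta\}$. A sample from $\pi_{y'}$ is independent of $y$, so Chebyshev's inequality gives $\mathbb E\pi_{y'}(\mathcal T_y)\lesssim1/(a^2d)\to0$.

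Under $\pi$, we have $\langle Y,X\rangle=a|X|^2+\langle Z,X\rangle$. Poincaré gives $(\mathbb E|X|)^2\ge\operatorname{tr}\Sigma-\Lambda$, so Lemma 1 bounds the probability of $|X|^2\le\operatorname{tr}\Sigma/2$ by $Ce^{-c\sqrt d}$. Consequently
$$p:=\pi\{X\notin\mathcal T_Y\}\le Ce^{-c\sqrt d}+e^{-ca^2d}.$$
The Gaussian entropy formula and Lemma 4 give
$$\mathrm{KL}(\nu\|P)=\mathrm{KL}(\nu\|\rho)+\mathbb E_\nu\log(\rho/P)\lesssim a^4d.$$
Apply (F1) to $\log(1/p)$ times the indicator of $\{x\notin\mathcal T_y\}$:
$$\mathbb E_\nu\pi_y(\mathcal T_y^c)\le\frac{\mathrm{KL}(\nu\|P)+\log2}{\log(1/p)}\lesssim\frac{1+a^4d}{\min(\sqrt d,a^2d)}\to0.$$
Thus $\mathcal T_y$ separates the two posteriors, and their expected total variation distance tends to one.

In the second regime, $a\sqrt d\to0$. For $|y|\le2\sqrt d$, Lemma 1 applied to twice the log-likelihood gives $\chi^2(\pi_y\|q)\le e^{Ca^2d}-1\to0$. These $y$ have probability tending to one, and the triangle inequality proves the claim. ∎

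## D Full Proof of Theorem 3

All constants in this section are universal.

**(i) The code.** Take $m$ left vertices of degree $8$ and $m/2$ right vertices of degree $16$, and match their half-edges uniformly at random. The probability that some $s$ left vertices have at most $4s$ neighbors is at most
$$\binom ms\binom{m/2}{4s}\Big(\frac{8s}m\Big)^{8s}\le\big(C(s/m)^3\big)^s.$$
For a small $c_1>0$, the sum over $1\le s\le c_1m$ is less than one. Fix a graph with no such set. Every nonempty left set of size at most $c_1m$ then has a neighbor joined to it by exactly one edge.

Let $B\in\mathbb Z^{m\times m/2}$ be the adjacency matrix, counting multiplicities. Then $\|B\|^2\le128$. Applying the neighbor property to the support of $k$ gives
$$k\in\mathbb Z^m\setminus\{0\},\quad B^\top k=0\quad\Longrightarrow\quad|k|^2\ge c_1m.\tag{10}$$

**(ii) The law.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Embed $\mathbb T^m$ in $\mathbb R^{2m}$ by the map $\iota$ that sends each angle to its cosine and sine. Take independent uniform variables $\theta\in\mathbb T^m$ and $u_1,\dots,u_m\in\mathbb T^{m/2}$. Set
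$$\psi_j=\theta+Bu_j,\qquad X=(\iota(\psi_1),\dots,\iota(\psi_m))\in[-1,1]^{2m^2}.$$
Each $\psi_j$ is uniform. Thus $X$ is centered and $\operatorname{tr}(A\Sigma A^\top)=\kappa^2m$.

**(iii) The Poincaré constant.** For smooth $f$, write $f(X)=h(\psi_1,\dots,\psi_m)=g(\theta,u)$. Then $|\nabla h|\le|\nabla f(X)|$.

A Fourier mode $(k_1,\dots,k_m)$ of $h$ becomes a mode of $g$ with frequency $\sum_jk_j$ in $\theta$ and frequency $B^\top k_j$ in $u_j$. If this mode of $g$ is nonconstant, then either some $B^\top k_j$ is a nonzero integer vector, or (10) applies to $\sum_jk_j$. Parseval's identity for $g$ gives
$$\operatorname{Var}g\le\sum_j\mathbb E|\nabla_{u_j}g|^2+\frac1{c_1m}\mathbb E|\nabla_\theta g|^2.$$
Now $\nabla_{u_j}g=B^\top\nabla_{\psi_j}h$ and $|\nabla_\theta g|^2=|\sum_j\nabla_{\psi_j}h|^2\le m|\nabla h|^2$. Hence $C_P\le C_0:=128+1/c_1$.

**(iv) The posterior.** The observation is $Y=\kappa\iota(\psi_1)+Z$. Let $\hat\psi(y)$ be a measurable minimizer of $|\iota(\psi)-y/\kappa|$. Then $|\iota(\hat\psi(Y))-\iota(\psi_1)|\le2|Z|/\kappa$. For $x$ with blocks $x^{(1)},\dots,x^{(m)}\in\mathbb R^{2m}$, define
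$$\mathcal C_y=\iota\big(\hat\psi(y)+B\mathbb T^{m/2}\big),\qquad\varphi_y(x)=\frac1{\sqrt m}\sum_{j=1}^m\operatorname{dist}(x^{(j)},\mathcal C_y).$$
This function is 1-Lipschitz in $x$. We have $\psi_j=\psi_1+B(u_j-u_1)$, and torus translations preserve distances between embedded points. Every block of $X$ is therefore within $2|Z|/\kappa$ of $\mathcal C_Y$. It follows that
$$\mathbb E\varphi_Y(X)\le3m/\kappa.$$

**(v) The prior.** Fix $y$ and $0<\delta<1$. A grid in $\mathbb T^{m/2}$ shows that $\mathcal C_y$ is covered by $(C/\delta)^{m/2}$ balls of radius $\delta\sqrt m$, centered on $\iota(\mathbb T^m)$.

Chord length is at least $2/\pi$ times arc length. By the volume formula for a Euclidean ball in $\mathbb R^m$, each doubled ball contains a uniform point of $\iota(\mathbb T^m)$ with probability at most $(C\delta)^m$. Hence, for a sufficiently small universal $\delta$,
$$q\{\operatorname{dist}(x^{(j)},\mathcal C_y)\le\delta\sqrt m\}\le(C\delta)^{m/2}\le\tfrac12.$$
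Thus $\mathbb E_q\varphi_y\ge\delta m/2$ for every $y$. Taking $\kappa=12/\delta$ and using Kantorovich duality gives
$$\mathbb E\,W_1(q,\pi_Y)\ge\frac{\delta m}2-\frac{3m}\kappa=\frac{\delta m}4.\qquad∎$$
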